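# Hashed Samples for Joins: Exact Optimality and Tight Gaps among Oblivious Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

VerdictDB approximates a join by joining samples that were built offline, one table at a time. Its uniform and hashed samples each come from a one-line `where` clause. We determine how much a different clause could gain. We consider sums of nonnegative values over natural joins without self-joins. We compare conjunctions of these two filters, called *hashed plans*, with all *oblivious schemes*: those that keep rows and weight joined tuples by arbitrary functions of hash values.

If the weights are nonnegative, as Horvitz–Thompson weights are, the answer depends on β-acyclicity. On a β-acyclic query, every scheme is dominated by a hashed plan, with no loss in sampling rate or variance on any database. On every other connected query, at rate τ with 1/τ an integer, hashed plans can lose a factor of 1/τ in variance. The worst loss for k ≥ 3 tables lies between τ^(2−k) and τ^(2−k)/(1−τ) when 1/τ is a prime that is at least k. The lower bound comes from filtering rows by the parity checks of a Reed–Solomon code.

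If weights may be negative, a connected query retains exact optimality at all rates if and only if its join keys are nested. Finally, for nonnegative weights we express the best sampling rate of any query through entropy vectors. By a theorem of Yashfe, comparing its exponent with a given integer is undecidable.

## 1 Introduction

Park, Mozafari, Sorenson and Wang [1] showed with VerdictDB that approximate query processing can run as middleware, with samples built in plain SQL. A uniform sample keeps a row when `rand()` is below τ. A hashed sample keeps it when the hash of some columns is below τ. At query time, a planner assigns samples to tables and joins them.

The two filters fail in different ways. Uniform samples of k tables retain only a τ^k fraction of the join. Hashed samples retain more, but they keep or drop all rows with a frequent key together. SQL can express many other filters at the same cost, so one may ask whether a better sample type is missing.

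**Challenges.** Huang et al. [2] found the best combination of the two filters for two tables. Their lower bound matches it within a constant on particular hard inputs, which leaves room for better filters on other inputs. Excluding them requires an argument about all correlated sampling rules and all databases at once. With more tables the situation changes, since coloring vertices is known to help in counting triangles [6].

**Scope.** We study sampling rules and weights that read a tuple only through hash values. They may be tuned to any statistics of the database. They may not single out particular key values, so stratified samples and estimators that detect heavy keys are outside the comparison.

**Our Approach.** We regard a nonnegative weight function as a probability density and measure how far each of its marginals is from uniform. The resulting set function is supermodular, and it bounds both the sampling rates and the variance. For a β-acyclic query, a greedy procedure converts it into a hashed plan. For other queries, we design filters for different tables that depend on one another but reveal nothing about the columns that any two tables share.

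**Contributions.**

1. Hashed plans are exactly optimal among schemes with nonnegative weights on β-acyclic queries (Theorem 1). For nested keys, including every two-table join, they are also optimal against signed weights (Theorem 2).
2. Among connected queries, neither class can be enlarged. For nonnegative weights we determine the worst loss, within a factor 1−τ, for all graph joins and Loomis–Whitney joins, under the integrality conditions on 1/τ in Theorem 3.
3. On an explicit k-table `count(*)` query with N rows per table, a small constant error needs O(√N) rows per table with a coded sample. Every hashed plan needs Ω(N^(1−1/k)) rows from some table (Proposition 1).
4. For nonnegative weights and fixed relative error, we characterize the optimal exponent of the sampling rate for every query (Theorem 4). Membership in the almost entropic cone reduces to testing this exponent (Theorem 5).

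Section 2 sets up the model, and Section 3 gives the optimality results. Sections 4 and 5 develop coded samples. Section 6 discusses earlier work. Proofs are deferred to Appendix A.

## 2 Model Overview

### 2.1 Queries

A query $Q=(V,E)$ is a natural join of $k=|E|$ distinct tables on $n=|V|$ attributes. We identify a table with its attribute set $e\subseteq V$. Each table has a private *row id* attribute that distinguishes its rows. The query is *connected* if its tables cannot be split into two nonempty groups with no attribute in common.

An *instance* is a database together with a value $y_t\ge0$ for each joined tuple $t$. The answer is $g=\sum_t y_t$. This covers `count`, `sum` of a nonnegative expression, selection predicates, and each group of a `group by`.

For $S\subseteq V$, let $N_S$ be the sum of $y_ty_{t'}$ over ordered pairs that agree on exactly the attributes in $S$. Thus $\sum_S N_S=g^2$. Call $S$ a *pattern* if it contains all of $e$ whenever it contains the row id of $e$. Only patterns can have $N_S>0$.

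A *β-cycle* consists of $\ell\ge3$ distinct tables $e_1,\dots,e_\ell$ and distinct attributes $v_1,\dots,v_\ell$ such that, among these tables, $v_i$ lies in exactly $e_i$ and $e_{i+1}$ (indices mod $\ell$). A query without one is *β-acyclic* [10]. Chains, stars and snowflakes are examples. Let $\nu(Q)$ be the least number of tables whose removal leaves a β-acyclic query.

An attribute is *shared* if it lies in at least two tables. A query has *nested keys* if the sets $\{e: v\in e\}$, over shared attributes $v$, form a chain under inclusion.

### 2.2 Sampling Schemes

For every $C\subseteq V$, let $h_C$ be an independent, fully random hash function from value tuples on $C$ to $[0,1]$. For a tuple $t$, write $u_C=h_C(t_C)$. Then $u_\emptyset$ is a global seed, and $u_e$ plays the role of `rand()` in table $e$. Let $\mathcal F_S$ be the σ-field generated by $(u_C)_{C\subseteq S}$.

**Definition 1 (Oblivious Scheme).** A *scheme* consists of an event $A_e\in\mathcal F_e$ for each table and a square-integrable weight $f=f((u_C)_{C\subseteq V})$. We require that $\mathbb E f=1$ and that $f=0$ outside $\bigcap_e A_e$. A row of $e$ is kept when $A_e$ occurs, and the *rate* of $e$ is $\Pr[A_e]$. The estimate is
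$$\hat g=\sum_t y_t\, f\big((h_C(t_C))_{C}\big).$$
The scheme is *nonnegative* if $f\ge0$.

The estimate is unbiased and uses only the join of the samples. The Horvitz–Thompson estimator takes $f$ constant on $\bigcap_e A_e$. The form of the definition follows the Aldous–Hoover representation of exchangeable arrays [19].

Put $f_S=\mathbb E[f\mid\mathcal F_S]$ and $\mu_S=\mathbb E f_S^2\ge1$. Two tuples that agree exactly on $S$ share $u_C$ for $C\subseteq S$, and their other hashes are independent. This gives a variance formula of a familiar kind (compare [9]):
$$\operatorname{Var}\hat g=\sum_{S\subseteq V}N_S\,(\mu_S-1).\tag{1}$$

**Definition 2 (Hashed Plan).** A *hashed plan* chooses $x_C\ge0$ for each set $C$ that is contained in some table. Table $e$ keeps a row if $u_C<2^{-x_C}$ for all $C\subseteq e$. The weights are Horvitz–Thompson.

Write $X(S)=\sum_{C\subseteq S}x_C$. The plan has rate $2^{-X(e)}$ on table $e$, and $\mu_S=2^{X(S)}$. For example, the following builds a 1% sample:

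```sql
select * from order_products
where hash01(order_id) < 0.05 and rand() < 0.2;
```

Any join of uniform and hashed samples, weighted by its inclusion probability, yields the estimate of a hashed plan. (VerdictDB records the realized sampling fraction of a hashed sample. We use the nominal one.)

### 2.3 The Gap

Let $G(Q,\tau)$ be the least $G$ with the following property. For every instance and every nonnegative scheme with all rates at most τ, some hashed plan with all rates at most τ has at most $G$ times its variance. Define $G^\pm(Q,\tau)$ in the same way, allowing signed weights. All logarithms are base 2.

## 3 When Hashed Plans Are Optimal

### 3.1 Nonnegative Weights

**Core Idea.** For a nonnegative scheme, define
$$D(S)=\mathbb E[f_S\log f_S].$$
For a hashed plan, $D=X$, and this one function determines all rates and variances. For a general scheme it still bounds them.

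**Lemma 1.** The function $D$ is nonnegative, monotone and supermodular. Moreover, $2^{D(S)}\le\mu_S$ for every $S$, and $2^{-D(e)}\le\Pr[A_e]$ for every table $e$.

We therefore want a hashed plan that equals $D$ on the tables and is at most $D$ everywhere.

**Lemma 2.** Let $(V,E)$ be a β-acyclic set system, and let $D:2^V\to[0,\infty)$ be monotone and supermodular. There are $x_C\ge0$, supported on subsets of members of $E$, such that $X(e)=D(e)$ for $e\in E$ and $X(S)\le D(S)$ for all $S$. The support lies in a family of at most $1+\sum_e|e|$ sets that does not depend on $D$.

**Theorem 1.** Let $Q$ be β-acyclic. For every nonnegative scheme there is a hashed plan whose rate is no larger on any table and whose variance is no larger on any instance.

The same plan serves all databases and predicates. Given the $N_S$ and budgets $\tau_e$, the best nonnegative scheme is therefore found by a convex program in at most $1+\sum_e|e|$ variables:
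$$\text{minimize }\sum_S N_S\,2^{X(S)}\quad\text{subject to } x\ge0,\quad X(e)\ge\log(1/\tau_e).$$

### 3.2 Signed Weights

Control variates and similar corrections produce negative weights. Then $f$ is not a density, and Lemma 1 does not apply. With nested keys we can still build a density from $f$, one key at a time.

**Theorem 2.** If $Q$ has nested keys, the conclusion of Theorem 1 holds for every scheme, including those with signed weights.

## 4 Coded Samples: Principle

### 4.1 An Example

The *Loomis–Whitney join* has attributes $a_1,\dots,a_k$, where $k\ge3$. Table $e_i$ contains all of them except $a_i$, together with its row id.

Take a prime $p\ge k$ and hash the value of each $a_j$ to a uniform $z_j\in\mathbb F_p$. The *coded sample* of $e_i$ keeps a row when
$$\sum_j (j-i)\,z_j=0.\tag{2}$$
The coefficient of $z_i$ is zero, so the table can evaluate this test. For $k=4$ and $p=101$, two of the samples are:

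```sql
select * from T1 where (h2(a2) + 2*h3(a3) + 3*h4(a4)) % 101 = 0;
select * from T2 where (100*h1(a1) + h3(a3) + 2*h4(a4)) % 101 = 0;
```

Each rate is $1/p$. A joined tuple passes all $k$ tests exactly when $\sum_jz_j=\sum_j jz_j=0$. These are the parity checks of a Reed–Solomon code, and they hold with probability $p^{-2}$ for every $k$.

After fixing all hashes but $z_i$ and $z_j$, the two checks have exactly one solution. Hence the Horvitz–Thompson weight satisfies
$$\mathbb E f^2=p^2,\qquad f_{e_i\cap e_j}=1\quad(i\ne j).\tag{3}$$
Tuples that agree only on columns common to two tables thus survive independently.

**Proposition 1.** Fix $k\ge3$ and $0<\varepsilon\le k^{-2}$. For all large $N$ divisible by $\binom k2$, there is a `count(*)` instance of the Loomis–Whitney join, with $N$ rows in each table and $N$ joined tuples, on which:

- a coded sample with at most $2\sqrt N/\varepsilon$ expected rows per table has relative standard error at most ε;
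- every hashed plan with that error has rate at least $(2+2\varepsilon^2N)^{-1/k}$ on some table.

### 4.2 The Size of the Gap

The example works because of (3). The next lemma isolates this condition. It applies to any subset of the tables.

**Lemma 3.** Let $Q$ be connected, let $1/\tau\ge2$ be an integer, and let $F\subseteq E$ contain $\ell\ge2$ tables. Suppose the join of $F$ has a scheme with rates at most τ, with $\mathbb E f^2\le K$, and with $f_{e\cap e'}=1$ for all distinct $e,e'\in F$. Then
$$G^\pm(Q,\tau)\ge\frac{\tau^{-\ell}-1}{K-1}.$$
If $f\ge0$, the same bound holds for $G(Q,\tau)$.

A *graph join* has one table for each edge of a simple graph, holding the two endpoints and a row id. If the graph is connected and has $r$ vertices, then $\nu=k-r+1$. A Loomis–Whitney join has $\nu=k-2$, because any three of its tables form a β-cycle.

**Theorem 3.** Let $Q$ be connected with $k\ge2$ tables, and let $\tau=1/p$ for an integer $p\ge2$.

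- (a) $G(Q,\tau)\le\tau^{-\nu(Q)}/(1-\tau)$.
- (b) If $Q$ is not β-acyclic, then $G(Q,\tau)\ge1/\tau$.
- (c) If $Q$ is a graph join, or a Loomis–Whitney join with $p\ge k$ prime, then $G(Q,\tau)\ge\tau^{-\nu(Q)}$.
- (d) If $Q$ does not have nested keys, then $G^\pm(Q,\tau)\ge1/(100\tau)$.

The lower bounds need only `count(*)` instances. Parts (b) and (c) need only Horvitz–Thompson weights.

Since $\nu\le k-2$ always holds, the Loomis–Whitney join is a worst case up to the factor $1-\tau$. For instance, at rate $1/101$ the largest gap over connected four-table queries is between 10,201 and 10,304.

Theorems 1–3 classify all connected queries, for integer $1/\tau$:

| Query | Gap to nonnegative schemes | Gap to signed schemes |
|---|---|---|
| Nested keys | 1 | 1 |
| β-acyclic, keys not nested | 1 | at least $1/(100\tau)$ |
| Not β-acyclic | at least $1/\tau$ | at least $1/\tau$ |

## 5 Coded Samples for General Queries

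### 5.1 The Optimal Rate

We now describe the best nonnegative scheme for an arbitrary query. Let $P$ be a distribution on a product of finite alphabets, one for each attribute. Let $R$ be a product distribution with full support on the same set. Define
$$K_{P,R}(S)=\mathrm{KL}(P_S\,\|\,R_S),$$
and let $\mathcal K$ be the closed convex cone generated by these set functions. Its members vanish at ∅ and are monotone and supermodular.

Each pair $(P,R)$ with rational $P$ gives a sampler. Hash every attribute value to a string of independent letters drawn from $R_v$. Keep a row of $e$ if the empirical joint distribution of its strings is $P_e$. These samplers attain the optimal exponent.

A *skew profile* $s$ assigns a positive number to each nonempty pattern. A sequence of instances indexed by $M\to\infty$ *has profile* $s$ if $N_S/g^2=M^{-s(S)+o(1)}$ for each such pattern. For a connected query, every profile occurs (Appendix A.3). Define
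$$\gamma(Q,s)=\max\Big\{\min_{e\in E}D(e)\;:\;D\in\mathcal K,\ D(S)\le s(S)\text{ for all nonempty patterns }S\Big\}.$$
The maximum exists because $0\le D\le s(V)$ on the feasible set.

**Theorem 4.** Fix $Q$, $0<\varepsilon\le1$, and a sequence of instances with profile $s$. Consider the values τ for which some nonnegative scheme with all rates at most τ has $\operatorname{Var}\hat g\le\varepsilon^2g^2$. Their infimum is $M^{-\gamma(Q,s)+o(1)}$.

### 5.2 A Limit on Sample Planning

Among hashed plans, the best choice is a convex program. No exact algorithm exists for the exponent of Theorem 4.

Let $\overline{\Gamma^*_r}$ be the closure of the set of entropy functions $S\mapsto H(Z_S)$ of $r$ finite random variables. It is called the *almost entropic cone*.

**Theorem 5.** Deciding whether an integer-valued set function lies in $\overline{\Gamma^*_r}$ reduces to deciding whether $\gamma(Q,s)\ge B$, given a connected query $Q$, an integer-valued profile $s$ and an integer $B$.

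Yashfe [17] proved that no algorithm decides the first problem when $r$ is part of the input. The second problem is therefore undecidable.

## 6 Related Work

**Joins of Offline Samples.** Hashed samples, also called universe or correlated samples, were developed in [3, 4, 5]. The closest work is that of Huang et al. [2], who optimize the combination of hashed and uniform sampling for joins on a common key. Their lower bound applies to arbitrary summaries, on hard inputs and up to a constant. Theorems 1 and 2 apply to a narrower class of competitors. They are exact, hold on every instance, and cover joins on several keys.

**Subgraph Counting.** The coloring scheme used for β-cycles and graph joins in Theorem 3 is due to Pagh and Tsourakakis [6]. Its advantage on triangles that share a vertex is discussed by Kallaugher and Price [7]. The coded sample (2), the matching upper bound and the classification are our additions.

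Kallaugher and Price also obtain near instance-optimal triangle counting among triangle-dependent sampling algorithms, using vertex and edge sampling at several scales. Their estimator identifies heavy vertices from the data, so our separations do not apply to it. Kallaugher, Kapralov and Price [8] relate the sketching complexity of bounded-degree subgraph counting to fractional vertex covers.

**Entropy and Joins.** Bounds on join size exhibit an analogous contrast between colorings and general entropy functions [12]. Replacing a polymatroid by one of coloring type is used for query containment in [13]. Lemma 2 adapts the classical greedy construction for submodular functions to an elimination order. The samplers of Section 5 use type classes in the manner of Chan and Yeung [14]. The signed weights in Theorem 3(d) have the form of Smolyak's combination rule [20].

## 7 Conclusion

Among oblivious schemes with nonnegative weights, conjunctions of VerdictDB's uniform and hashed filters cannot be improved on β-acyclic joins. On every other connected join, a different `where` clause can reduce the variance by a polynomial factor in $1/\tau$. In the worst case this factor is about $\tau^{2-k}$.

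**Future Work.** We do not know the exact gap exponent for every query, or whether γ can be approximated by an algorithm. Exact optimality results for stratified samples and for aggregates of signed values also remain open.

## Appendix A: Proofs

### A.1 Optimality on β-Acyclic Queries

**Proof of Lemma 1.** Nonnegativity and monotonicity follow from Jensen's inequality for $z\log z$.

Let $\mathbb E'$ denote expectation under the probability measure with density $f$. Under this measure every $f_S$ is almost surely positive, and $D(S)=\mathbb E'\log f_S$. This is finite because $f\in L^2$.

Concavity of the logarithm gives $D(S)\le\log\mathbb E'f_S=\log\mu_S$. Since $f_e$ vanishes outside $A_e$, it also gives
$$-D(e)\le\log\mathbb E'[1/f_e]=\log\Pr[f_e>0]\le\log\Pr[A_e].$$

For supermodularity, put $\phi=f_Sf_T/f_{S\cap T}$, with $0/0=0$. Under the original measure, $\mathcal F_S$ and $\mathcal F_T$ are conditionally independent given $\mathcal F_{S\cap T}$. Hence $\mathbb E\phi=\mathbb E f_{S\cap T}=1$. As φ is $\mathcal F_{S\cup T}$-measurable,
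$$D(S)+D(T)-D(S\cap T)-D(S\cup T)=\mathbb E'\log\frac{\phi}{f_{S\cup T}}\le\log\mathbb E\phi=0.\qquad\blacksquare$$

**Proof of Lemma 2.** We use the theorem of Brouwer and Kolen [11]: a β-acyclic set system on a nonempty ground set has a point $v$ such that the members containing $v$ form a chain.

Induct on $|V|$. If $V=\emptyset$, set $x_\emptyset=D(\emptyset)$. Otherwise choose such a point $v$, and let $e_1\subsetneq\dots\subsetneq e_j$ be the members containing it (possibly $j=0$).

Deleting $v$ from all members creates no β-cycle. Induction therefore supplies $x_C$ for the sets $C\not\ni v$, with $X(e\setminus v)=D(e\setminus v)$ for all $e$, and with $X\le D$ on subsets of $V\setminus v$.

Put $\delta_0=0$ and $\delta_i=D(e_i)-D(e_i\setminus v)$. Monotonicity and supermodularity give $\delta_0\le\delta_1\le\dots\le\delta_j$. Set $x_{e_i}=\delta_i-\delta_{i-1}$, and set $x_C=0$ for all other $C\ni v$. Then
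$$X(e_i)=X(e_i\setminus v)+\delta_i=D(e_i).$$

For $S\ni v$, let $i$ be the largest index with $e_i\subseteq S$, or $0$ if there is none. Then $\delta_i\le D(S)-D(S\setminus v)$, so
$$X(S)=X(S\setminus v)+\delta_i\le D(S).$$
Each step introduces at most one set for each member containing $v$, and these sets do not depend on $D$. ∎

**Proof of Theorem 1.** Apply Lemma 2 to the function $D$ of Lemma 1. The resulting plan has rates $2^{-D(e)}\le\Pr[A_e]$ and second moments $2^{X(S)}\le\mu_S$. Every $N_S$ is nonnegative, so (1) completes the proof. ∎

### A.2 Optimality for Nested Keys

**Proof of Theorem 2.** List the shared attributes so that their sets of tables decrease under inclusion. Let $\emptyset=P_0\subset\dots\subset P_r$ be the prefixes of this list. The shared attributes of a table $e$ form a prefix $P_{j(e)}$. Write
$$\mathcal G_j=\mathcal F_{P_j},\qquad \phi_j=|f_{P_j}|,\qquad q_e=\Pr[A_e\mid\mathcal G_{j(e)}].$$

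*A bound on the scheme.* Fix $S$. Let $P_j$ be the longest prefix contained in $S$, and put $q_S=\prod_{e\subseteq S}q_e$.

If $e\subseteq S$, then $j(e)\le j$. Every hash used by $A_e$ either belongs to $\mathcal G_{j(e)}$ or involves a private attribute of $e$. Given $\mathcal G_j$, the events $A_e$ with $e\subseteq S$ are therefore independent, with probabilities $q_e$. Since $f_S$ vanishes outside their intersection, the conditional Cauchy–Schwarz inequality gives
$$\phi_j^2\le q_S\,\mathbb E[f_S^2\mid\mathcal G_j].\tag{4}$$

*A density below $\phi_j$.* With $0/0=0$, define
$$\pi_0=\frac{\phi_0}{\mathbb E\phi_0},\qquad \pi_j=\pi_{j-1}\,\frac{\phi_j}{\mathbb E[\phi_j\mid\mathcal G_{j-1}]}.$$
We have $\mathbb E\phi_0\ge1$ and $\phi_{j-1}\le\mathbb E[\phi_j\mid\mathcal G_{j-1}]$. By induction, $0\le\pi_j\le\phi_j$. In particular $\pi_{j-1}=0$ wherever the denominator vanishes, so $(\pi_j)$ is a martingale with mean one.

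Let $\mathbb E'$ denote expectation under the density $\pi_r$. Under this measure, all $\pi_j$ are almost surely positive. So are all $q_e$, by (4) with $S=e$.

*The plan.* Put $\pi_{-1}=1$ and set
$$x_{P_j}=\mathbb E'\log\pi_j-\mathbb E'\log\pi_{j-1},\qquad x_e=\mathbb E'\log(1/q_e).$$
All other $x_C$ are zero. The first quantities are nonnegative by Jensen's inequality, since $\mathbb E'\log\pi_j=\mathbb E[\pi_j\log\pi_j]$. The second are nonnegative since $q_e\le1$.

For $S$ and $j$ as above, Jensen's inequality and (4) give
$$X(S)=\mathbb E'\log\frac{\pi_j}{q_S}\le\log\mathbb E\frac{\pi_j^2}{q_S}\le\log\mu_S.$$
In particular, all $x_C$ are finite.

No table contains another, because of the row ids. Hence
$$-X(e)=\mathbb E'\log\frac{q_e}{\pi_{j(e)}}\le\log\mathbb E q_e=\log\Pr[A_e].$$
Now apply (1). ∎

### A.3 The Gap

**A constraint on hashed plans.** Let $F$ be a set of $\ell$ tables with union $U$. Consider a hashed plan whose rates on $F$ are at most ρ. Put $a=\sum(\mu_{e\cap e'}-1)$, summed over unordered pairs in $F$.

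A set $C$ contained in exactly $j\ge1$ tables of $F$ is contained in $U$, and $j-\binom j2\le1$. Therefore
$$X(U)\ge\sum_{e\in F}X(e)-\sum_{\{e,e'\}}X(e\cap e').$$
Since $\prod\mu_{e\cap e'}\le\exp(a)$, it follows that
$$\mu_U\ge\rho^{-\ell}\exp(-a)\ge\rho^{-\ell}(1-a).\tag{5}$$

**Blocks.** For a nonempty pattern $S$ and an integer $q$, define a database $B(S,q)$ as follows.

- Each attribute other than a row id has one value if it is in $S$, and $q$ values otherwise.
- Each table holds every combination of the values of its attributes. A combination occurs once if the table's row id is in $S$, and $q$ times otherwise. All rows get distinct ids.

A joined tuple is specified by $n-|S|$ independent choices among $q$ options. Two tuples that differ in every choice agree exactly on $S$. Such pairs form at least a $1-n/q$ fraction of the $q^{2(n-|S|)}$ ordered pairs.

We combine blocks using disjoint sets of values. If $Q$ is connected, the join is then the union of the joins of the blocks.

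This also shows that every skew profile occurs. For each nonempty pattern $S$, take $\lceil M^{s(S)}\rceil$ copies of $B(S,q)$ and spread a total value of one evenly over their joined tuples. If $q\ge2nM^{\max s}$, then $N_S/g^2=\Theta(M^{-s(S)})$.

**Proof of Lemma 3.** Let $U=\bigcup F$. Extend the scheme to each table $e\notin F$ by keeping rows with $u_e<\tau$ and multiplying the weight by $\mathbf 1[u_e<\tau]/\tau$. The row id of $e$ is not in $U$, so $f_S$ is unchanged for $S\subseteq U$. In particular $\mu_U\le K$, and $\mu_\emptyset=\mu_{e\cap e'}=1$ for distinct $e,e'\in F$.

Set $w_U=1$. For $S\ne U$, let $w_S$ be $\tau^{-\ell}$ times the number of unordered pairs in $F$ with intersection $S$. All sets with $w_S>0$ are patterns.

For each nonempty $S$, take $w_Sq^{2|S|}$ copies of $B(S,q)$, and let every $y_t=1$. As $q\to\infty$, we have $N_S/q^{2n}\to w_S$ for every nonempty $S$. Pairs from different copies of $B(U,q)$ show that $N_\emptyset/q^{2n}\to\infty$.

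By (1), the extended scheme has variance at most $(K-1+o(1))q^{2n}$. By (1) and (5), every hashed plan with rates at most τ has variance at least
$$(1-o(1))\,q^{2n}\big(\tau^{-\ell}a+\mu_U-1\big)\ge(1-o(1))\,q^{2n}(\tau^{-\ell}-1),$$
where $a$ and $\mu_U$ now refer to that plan. The $o(1)$ is uniform over plans because all terms of (1) are nonnegative. Let $q\to\infty$. ∎

**Proof of Theorem 3.**

(a) Take a nonnegative scheme with rates at most τ, and let $D$ be its function from Lemma 1. Remove ν tables to leave a β-acyclic set system on $V$, and apply Lemma 2 to it. Then add $\log(1/\tau)$ to $x_e$ for each removed table $e$. All rates of this plan are at most τ.

If $S$ contains no removed table, then $2^{X(S)}\le\mu_S$. Otherwise Lemma 1 gives $\mu_S\ge1/\tau$, so
$$2^{X(S)}-1\le\tau^{-\nu}\mu_S\le\frac{\tau^{-\nu}}{1-\tau}\,(\mu_S-1).$$
Apply (1).

(b) Let $F$ consist of the tables of a β-cycle with attributes $v_1,\dots,v_\ell$. Hash the value of each $v_i$ to one of $p$ colors. Each table of $F$ contains exactly two of the $v_i$, and it keeps a row if their colors agree. Its rate is τ.

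A joined tuple survives exactly when all $\ell$ colors agree, so the Horvitz–Thompson weight has $\mathbb E f^2=p^{\ell-1}$. Two tables of $F$ share at most one $v_i$, and fixing one color does not change the survival probability. Thus $f_{e\cap e'}=1$. Lemma 3 gives
$$G\ge\frac{p^\ell-1}{p^{\ell-1}-1}\ge p.$$

(c) For a graph join on $r$ vertices, use the same coloring with $F=E$. By connectivity, $\mathbb E f^2=p^{r-1}$. Two edges share at most one vertex, so Lemma 3 gives
$$G\ge\frac{p^k-1}{p^{r-1}-1}\ge p^{k-r+1}.$$
For a Loomis–Whitney join, (3) and Lemma 3 give $G\ge(p^k-1)/(p^2-1)\ge p^{k-2}$.

(d) Choose shared attributes $b,c$ whose sets of tables are incomparable. Put $\theta=\tau/2$ and $I_C=\mathbf 1[u_C<\theta]/\theta$.

Suppose first that some table $e_0$ contains both. Choose $e_1$ containing $b$ but not $c$, and $e_2$ containing $c$ but not $b$. Take $F=\{e_0,e_1,e_2\}$ and
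$$f=I_bI_{e_2}+I_cI_{e_1}-I_bI_c.$$
Otherwise, choose distinct tables $e_1,e_1'\ni b$ and distinct tables $e_2,e_2'\ni c$. Let $F$ consist of these four, and take
$$f=I_bI_{e_2}I_{e_2'}+I_cI_{e_1}I_{e_1'}-I_bI_c.$$

Table $e_0$ keeps a row if $u_b<\theta$ or $u_c<\theta$. Every other $e\in F$ contains exactly one $v\in\{b,c\}$, and keeps a row if $u_v<\theta$ or $u_e<\theta$. The rates are at most τ, and $\mathbb E f=1$. Each of the three terms vanishes unless all rows are kept.

An intersection $S$ of two tables of $F$ has no row id and omits $b$ or $c$. If it omits $c$, the first and third terms cancel after conditioning on $\mathcal F_S$, and the second becomes one. The other case is symmetric. Thus $f_S=1$.

With $\ell=|F|\in\{3,4\}$, the triangle inequality in $L^2$ gives $\mathbb E f^2\le9\theta^{1-\ell}\le72\tau^{1-\ell}$. By Lemma 3,
$$G^\pm\ge\frac{1-\tau^3}{72\tau}\ge\frac1{100\tau}.\qquad\blacksquare$$

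**Proof of Proposition 1.** Put $m=N/\binom k2\ge2$. For each pair $\{i,j\}$, create $m$ tuples on fresh values. In these tuples $(a_i,a_j)$ runs through $(1,1),\dots,(m,m)$, and every other $a_l$ is constant. Let the tables be the projections of all these tuples.

Each table has $N$ rows. Any two tables share an attribute, and some table contains both $a_i$ and $a_j$. So the join consists of exactly the $N$ tuples we created. The only nonzero pair counts on nonempty sets are $N_V=N$ and $N_{e_i\cap e_j}=m(m-1)$.

By (1) and (3), the coded sample has variance $N(p^2-1)$. For large $N$, Bertrand's postulate gives a prime $p\ge k$ in $[\varepsilon\sqrt N/2,\ \varepsilon\sqrt N]$. This proves the first claim.

Now suppose a hashed plan has largest rate ρ and variance at most $\varepsilon^2N^2$. Use (5) with $F=E$. By (1), $m(m-1)a\le\varepsilon^2N^2$, so $a\le2\varepsilon^2\binom k2^2\le1/2$. Therefore
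$$N\big(\rho^{-k}/2-1\big)\le N(\mu_V-1)\le\varepsilon^2N^2,$$
which proves the second claim. ∎

### A.4 The Optimal Rate

**Lemma 4.** For every nonnegative scheme, the function $S\mapsto D(S)-D(\emptyset)$ lies in $\mathcal K$.

*Proof.* Give each attribute the values $[q]=\{1,\dots,q\}$. Let ω collect all hashes of the tuples in $[q]^V$, and let $W(\omega,z)$ be the weight of the tuple $z$. Let $W_S$ be the average of $W$ over the coordinates of $z$ outside $S$.

Fix $z$. The conditional mean of $W_S$, given the hashes $h_C(z_C)$ for $C\subseteq S$, is $f_S$. All but an $n/q$ fraction of the pairs of tuples in the average agree exactly on $S$. Hence
$$\mathbb E(W_S-f_S)^2=\mathbb E W_S^2-\mu_S\le n\mu_V/q.$$
Convergence in $L^2$ makes $W_S\log W_S$ uniformly integrable, so $D_q(S):=\mathbb E[W_S\log W_S]$ tends to $D(S)$.

When $W_\emptyset(\omega)>0$, let $P^\omega$ have density $W(\omega,\cdot)/W_\emptyset(\omega)$ with respect to the uniform distribution $R$ on $[q]^V$. Then
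$$D_q(S)-D_q(\emptyset)=\mathbb E_\omega\big[W_\emptyset(\omega)\,K_{P^\omega,R}(S)\big],$$
where the integrand is zero if $W_\emptyset=0$. This is an average of members of the closed convex cone $\mathcal K$, so it lies in $\mathcal K$. Let $q\to\infty$. ∎

**Proof of Theorem 4.**

*Lower bound.* Take schemes with rates at most $\tau_M$ and variance at most $\varepsilon^2g^2$. By (1), $\sum_S(N_S/g^2)\mu_S\le2$. Since $\mu_S\ge\mu_\emptyset$, this gives $\mu_\emptyset\le2$. It also gives $\mu_S\le M^{s(S)+o(1)}$ for each nonempty pattern.

Put $\bar D_M=(D-D(\emptyset))/\log M$, which lies in $\mathcal K$ by Lemma 4. By Lemma 1,
$$\bar D_M(S)\le s(S)+o(1),\qquad \bar D_M(e)\ge\frac{\log(1/\tau_M)-1}{\log M}$$
for all nonempty patterns $S$ and all tables $e$. The sequence $\bar D_M$ is bounded, and each of its limit points is feasible in the definition of γ. Hence $\limsup\log(1/\tau_M)/\log M\le\gamma$.

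*Upper bound.* Taking $P$ to be a point mass shows that $\mathcal K$ contains every modular function $S\mapsto\sum_{v\in S}b_v$ with $b_v\ge0$. Thus $\gamma>0$.

The functions $K_{P,R}$ are closed under addition, by taking independent products, and they are continuous in $P$. So the functions $\lambda K_{P,R}$ with $\lambda>0$ and rational $P$ are dense in $\mathcal K$.

Let $D$ attain γ, and fix $0<\eta<1/2$. Approximate $(1-\eta)D$ by such a function $\lambda K$, closely enough that $\lambda K(S)<s(S)$ on nonempty patterns and $\lambda K(e)>(1-2\eta)\gamma$ on tables.

Choose $j=\lambda\log M+O(1)$ so that $jP$ is integer-valued. Hash each value of attribute $v$ to a string of $j$ independent letters from $R_v$. Let $T_S$ be the event that the strings of the attributes in $S$ have empirical joint distribution $P_S$. The standard estimate for type classes [18, Theorem 11.1.4] is
$$\Pr[T_S]=2^{-jK(S)+O(\log j)}.$$

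Set $A_e=T_e$ and $f=\mathbf 1[T_V]/\Pr[T_V]$. This is a scheme because $T_V\subseteq T_e$.

Simultaneous permutations of the $j$ positions preserve both $f$ and the law of the strings, and they act transitively on the string tuples in $T_S$. So $f_S$ is constant on $T_S$ and zero elsewhere. Thus $\mu_\emptyset=1$ and $\mu_S=1/\Pr[T_S]=M^{\lambda K(S)+o(1)}$.

By (1), $\operatorname{Var}\hat g/g^2\to0$. All rates are at most $M^{-(1-2\eta)\gamma}$ for large $M$. Let $\eta\to0$. ∎

### A.5 The Reduction

We use two published facts. First, $\overline{\Gamma^*_r}$ is a convex cone [15]. It contains the nonnegative modular functions, which come from independent variables. Second, define the linear map
$$(\mathsf T h)(S)=h(S)-\sum_{v\in S}\big(h([r])-h([r]\setminus v)\big).$$
Matúš and Csirmaz [16] proved that $\mathsf T$ maps $\overline{\Gamma^*_r}$ into itself. Note that $\mathsf T$ sends modular functions to zero.

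**Proof of Theorem 5.** Let $h$ be an integer-valued function on the subsets of $[r]$. We may assume that $h(\emptyset)=0$ and that $h$ is monotone and submodular, since otherwise the answer is no. Put
$$d(S)=|S|+\sum_{v\in S}h(\{v\})-h(S),\qquad B=d([r]).$$
Then $d$ is monotone and $d(S)\ge|S|$.

For each nonempty $S\subseteq[r]$, create two tables $e_S$ and $e_S'$. Each has the attributes $S$ and its own row id. The resulting query $Q$ is connected. Set
$$s(S)=d(S),\qquad s(e_S\cup e_S')=2B-d(S),$$
and set $s=(k+1)B$ on all other nonempty patterns. We claim that $\gamma(Q,s)\ge B$ if and only if $h\in\overline{\Gamma^*_r}$.

Suppose $h\in\overline{\Gamma^*_r}$. If $Z$ has law $P$ and $R$ is the product of its marginals, then $K_{P,R}(S)=\sum_{v\in S}H(Z_v)-H(Z_S)$. Giving the row ids one-letter alphabets, taking limits and adding a nonnegative modular function, we find that
$$D(T)=d(T\cap[r])+\sum_{e:\ \text{row id of }e\in T}\big(B-d(e\cap[r])\big)$$
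lies in $\mathcal K$. It satisfies $D\le s$ on nonempty patterns and $D(e)=B$ for every table. Hence $\gamma\ge B$.

Conversely, suppose $D\in\mathcal K$ is feasible and $D(e)\ge B$ for all $e$. For nonempty $S\subseteq[r]$, supermodularity gives
$$2B\le D(e_S\cup e_S')+D(S)\le2B-d(S)+D(S).$$
Together with $D(S)\le s(S)=d(S)$, this shows that $D=d$ on the subsets of $[r]$.

Restricted to $[r]$, each generator $K_{P,R}$ is a modular function minus an entropy function. Therefore $\mathsf T(-K_{P,R})\in\overline{\Gamma^*_r}$. By linearity and closure, the same holds for every member of $\mathcal K$. Thus
$$\mathsf Th=\mathsf T(-d)\in\overline{\Gamma^*_r}.$$
Finally, $h-\mathsf Th$ is a nonnegative modular function, because $h$ is monotone. Hence $h\in\overline{\Gamma^*_r}$. ∎
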